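# Last-Iterate Rates for Regularized Self-Play with an Arbitrarily Changing Opponent Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

CoDA-R trains one policy in a zero-sum game against itself and a pool of outside opponents. Its last iterate is known to converge however the pool changes. A rate, $O(K^{-1/4})$, is known only for a fixed pool and a constant self-play share, which excludes the algorithm's default rule. We remove both restrictions without modifying the algorithm. For dual strength $c$ and proximal strength $\eta$, the $K$-th iterate has exploitability $O(K^{-\gamma})$, where
$$\gamma=\frac1{1+\sqrt{1+4c\eta}}.$$
The constant is explicit and independent of the game, its size, and the pools. We also construct games and pools on which the exponent is at most $\min\{1/2,\,20/\sqrt{c\eta}\}$, so the worst-case exponent is $\Theta\big((1+c\eta)^{-1/2}\big)$. For a fixed pool we improve the exponent from $1/4$ to the optimal $1/2$, under both share rules. With persistent errors of size $\varepsilon$, every iterate satisfies an $O(K^{-\gamma}+\varepsilon^\gamma)$ bound.

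## 1 Introduction

Agents for two-player zero-sum games are often trained against a mixture of themselves, past checkpoints, and exploiters (Vinyals et al., 2019). The opponents change throughout training, and one would like to deploy the latest policy. A useful guarantee must therefore bound that policy's exploitability at a given time, whichever opponents have appeared.

Anonymous (2027) introduced Coupled Dual-Adversarial Regularized self-play (CoDA-R) and proved that its latest policy converges to a Nash strategy for every sequence of pools. Their rate is more restrictive. If the self-play share is constant (Rule A) and the pool has been fixed for the last $n$ steps, their Theorem 5.7(ii) gives
$$\mathrm{Expl}(x_K)\le\sqrt{c\eta/2}\;n^{-1/4}+2\eta\,n^{-1/2}.\tag{1}$$
Every admission resets $n$, so (1) does not improve with $K$ when opponents arrive regularly. They leave a rate under the default Rule B open.

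We prove a rate that never resets, and we show that changing the pool has an unavoidable cost in the exponent. Our contributions are the following.

- **Arbitrary pools.** Under either rule, $\mathrm{Expl}(x_K)\le\sqrt{6/\gamma}\,(2\eta+\sqrt{c\eta})\,K^{-\gamma}$ for every $K$ (Theorem 5.2). When $c\eta<2$, this exponent exceeds the fixed-pool exponent in (1), even if the whole pool is replaced at every step.
- **A lower bound.** The exponent $\gamma$ is optimal up to an absolute constant factor, for all $c$ and $\eta$ (Corollary 5.4). No positive exponent holds for all parameters. The construction uses $O(\log K)$ pure strategies and one opponent at a time.
- **Fixed pools and errors.** The rate in (1) improves to the tight $O(n^{-1/2})$ under both rules (Theorem 5.6). Under constant errors we bound every iterate (Theorem 5.7), where the earlier analysis controlled only the best step.

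## 2 Related Work and Preliminaries

### 2.1 Related Work

**Population methods.** Double Oracle and PSRO output a mixture over a population (McMahan et al., 2003; Lanctot et al., 2017). Wang et al. (2026) prove regret bounds for a growing population. The closest work is Anonymous (2027), from which we take the algorithm, the error model, and Lemma 3.1. We know of no earlier game-independent last-iterate rate for self-play with an arbitrarily changing pool.

**Regularized self-play.** With an empty pool, CoDA-R is the proximal point method (Rockafellar, 1976). That method and extragradient have last-iterate rate $\Theta(K^{-1/2})$ (Golowich et al., 2020; Cai et al., 2022). Anchored methods attain $O(1/K)$ (Cai & Zheng, 2023), and error bounds give linear rates with game-dependent constants (Wei et al., 2021). These results concern a fixed operator and involve no outside opponents. Guarantees for time-varying games depend on measures of variation, or assume periodic or convergent payoffs (Anagnostides et al., 2023; Feng et al., 2023). We assume nothing about how the pools vary.

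**Inexact steps and moving test points.** The pool acts much like a relative error in a proximal step (Solodov & Svaiter, 1999). Monteiro & Svaiter (2010) bound the best and the averaged iterate of such methods. The idea of reaching the last iterate through increasing weights and moving test points comes from subgradient methods (Shamir & Zhang, 2013; Zamani & Glineur, 2025). Test points there are built from past iterates. Ours average both past and future opponents, which makes the skew-symmetric payoff terms cancel.

### 2.2 Preliminaries

All norms are Euclidean. The strategy space $X=\Delta_M$ has diameter at most $\sqrt2$. The loss rate of $x$ against $y$ is $\frac12+x^\top Sy$, where $S=-S^\top$ has entries in $[-\frac12,\frac12]$. Exploitability is
$$\mathrm{Expl}(x)=\max_{y\in X}x^\top Sy\in[0,\tfrac12].$$
A Nash strategy $x^*$ has exploitability zero. Equivalently, $y^\top Sx^*\ge0$ for all $y\in X$. We write $\Pi$ for projection onto a simplex. It is characterized by $\langle q-\Pi q,\,y-\Pi q\rangle\le0$ for all $y$ in that simplex.

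Throughout, $c,\eta>0$, and
$$\kappa:=c\eta,\qquad \gamma:=\frac1{1+\sqrt{1+4\kappa}}.$$

## 3 CoDA-R: A Fixed Test Point and an Unweighted Budget

We index each step by the iterate it produces. Step $k\ge1$ has a finite, possibly empty pool $P_k=\{y_1,\dots,y_N\}\subset X$ and a self-play share $\lambda_k$. Let $\tilde\ell(x)\in\mathbb R^{N+1}$ list the loss rates of $x$ against the pool, followed by the *mirror* coordinate $\frac12$. Let $\mathbf e=(0,\dots,0,1)$. Put
$$w_k=\Pi\big(\mathbf e+c\,\tilde\ell(x_k)\big),\qquad v_k=\lambda_kx_k+\sum_{i\le N}w_{k,i}\,y_i,\qquad g_k=x_{k-1}-x_k .$$
The new policy $x_k\in X$ is defined implicitly by
$$\langle Sv_k-\eta g_k,\;z-x_k\rangle\ge0\qquad\forall z\in X.\tag{P}$$
For every $x_{k-1}$, pool, and $\lambda_k\ge0$, (P) has exactly one solution (Anonymous, 2027, Proposition A.1).

The total pool weight is $a_k=\sum_{i\le N}w_{k,i}$, with $a_0:=0$. The two share rules are
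$$\text{Rule A: }\lambda_k=1,\qquad\qquad\text{Rule B: }\lambda_k=1-a_{k-1}.$$
We also write
$$t_k=\lambda_k+a_k,\qquad p_k=v_k-t_kx_k,\qquad \alpha_k=\|w_k-\mathbf e\|,\qquad B_k=\frac{2\alpha_k^2}{\kappa},\qquad s_k=\|g_k\|^2+B_k.$$
Thus $t_k$ is the mass of the combined opponent $v_k$, and $s_k$ is the *spending* of step $k$. We have $p_k=\sum_{i\le N}w_{k,i}(y_i-x_k)$, $a_k\le\alpha_k$, and $t_k-1\ge a_k-a_{k-1}$. Both rules therefore satisfy
$$\|p_k\|^2\le2a_k^2\le\kappa B_k,\qquad 0\le t_k\le2,\qquad\sum_{j=k}^K(t_j-1)\ge-1.\tag{2}$$

An *inexact* step computes $w_k$ from pool loss rates with coordinatewise error at most $e_k$, and satisfies (P) with right-hand side $-\delta_k\le0$. Set $\varepsilon_k=\frac2\eta(\delta_k+a_ke_k)$. Exact steps have $\varepsilon_k=0$.

**Lemma 3.1** (One-step inequalities; Anonymous, 2027). *For every $z\in X$ and every Nash strategy $x^*$:*

*(a) $B_k\le2\langle g_k,x_k-z\rangle+\frac2\eta z^\top Sv_k+\varepsilon_k$.*

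*(b) $\|x_k-x^*\|^2+s_k\le\|x_{k-1}-x^*\|^2+\varepsilon_k$.*

*(c) $\lambda_k\mathrm{Expl}(x_k)\le\frac12a_k+\sqrt2\,\eta\|g_k\|+\frac\eta2\varepsilon_k$.*

Appendix A.1 includes the short proof.

### 3.1 Why a Changing Pool Breaks the Rate

For exact steps, (b) gives the budget $\sum_ks_k\le2$. Some step must then be small, but it need not be the last. The proof of (1) closes this gap by showing that $\|g_k\|$ is nonincreasing, which requires consecutive steps to use the same monotone operator. A new pool changes the operator, and so does a new share under Rule B.

## 4 Two-Sided Test Points: Weighting the Budget Toward the Last Step

We sum Lemma 3.1(a) with increasing weights and a different test point at each step. Both are used only in the analysis and may depend on the whole run. Fix $K$, and assume in this section that all $t_k>0$.

### 4.1 Weights: A Backward Recursion

Put
$$u=\frac1{2\gamma},\qquad\theta=u-1,\qquad\kappa'=\kappa+\theta^2,$$
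so that $u>1$ and $u^2-u=\kappa$. Start from $U_{K+1}=D_{K+1}=2u$, $W_K=1$, and $C_{K+1}=0$. For $k=K,\dots,1$, define
$$U_k=U_{k+1}+(t_k+\theta)^2+\kappa,\qquad D_k=(U_{k+1}+\kappa')W_k,\qquad W_{k-1}=\frac{D_k}{U_k},\qquad C_k=\frac{D_k}{t_k}.\tag{3}$$
The number $W_k$ weights step $k$, and $C_k$ couples neighboring test points.

**Lemma 4.1** (Properties of the weights). *For $1\le k\le K$,*
$$D_k-D_{k+1}=\kappa'W_k,\qquad\frac1{W_{k-1}}-\frac1{W_k}=\frac{t_k+2\theta}{C_k}.\tag{4}$$
*Moreover, $U_K\le6u^2$, and $W_k\le4(K-k+1)^{-2\gamma}$ for $0\le k\le K$.*

### 4.2 Test Points: Averaging Past and Future Opponents

**Lemma 4.2** (The payoff terms cancel). *Let $z_0=x^*$ be a Nash strategy. There are $z_1,\dots,z_K\in X$ with*
$$(t_kW_k+C_k+C_{k+1})\,z_k=W_kv_k+C_kz_{k-1}+C_{k+1}z_{k+1},\tag{5}$$
*and they satisfy $\sum_{k=1}^KW_k\,z_k^\top Sv_k\le0$.*

Both lemmas are proved in Appendix A.2. The points $z_k$ need not be Nash strategies, but in the weighted sum they do as well as one. Because they follow the trajectory, they give more information about its end than $x^*$ does.

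## 5 Theoretical Analysis

Unless stated otherwise, the pools are arbitrary and the share follows either rule.

### 5.1 Last-Step Energy Bound and Rate

**Theorem 5.1** (Spending of the last step). *For exact or inexact steps, every $K\ge1$, and every Nash strategy $x^*$,*
$$s_K\le\frac6\gamma\left[\frac{\|x_0-x^*\|^2}{(K+1)^{2\gamma}}+\sum_{k=1}^K\frac{\varepsilon_k}{(K-k+1)^{2\gamma}}\right].$$

The proof (Appendix A.3) rearranges the weighted inequalities into a sum of squares. The shift $\theta$ is what produces the square root in $\gamma$. With $\theta=0$, the same computation gives only the exponent $1/(2+2\kappa)$, which has the wrong order for large $\kappa$.

**Theorem 5.2** (Last-iterate rate for arbitrary pools). *Let $A=\sqrt{6/\gamma}\,(2\eta+\sqrt{c\eta})$. With exact steps,*
$$\mathrm{Expl}(x_K)\le A\,K^{-\gamma}\qquad\text{for every }K\ge1.$$

The proof is in Appendix A.4. The bound holds along every run, so the opponents may be chosen adaptively, with knowledge of $K$.

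### 5.2 Lower Bounds

**Theorem 5.3** (Changing pools can slow the last iterate). *Fix either rule and take exact steps.*

*(i) For every $K\ge\max\{1,4\eta^2\}$, there are a game with three pure strategies and a start $x_0$ such that, with empty pools, $\mathrm{Expl}(x_K)\ge\eta/(10\sqrt K)$.*

*(ii) Suppose $\kappa\ge1600$. Let $f_*=\min\{2/(5\sqrt\kappa),\,1/(2\eta)\}$, $K\ge f_*^{-2}$, and $J=1+\lfloor\log_4(Kf_*^2)\rfloor$. There are a game with $3J$ pure strategies, a start $x_0$, and pools with at most one member each, such that*
$$\mathrm{Expl}(x_K)\ge\frac{\eta f_*}{45\,J}\;K^{-19/\sqrt\kappa}.$$

The proof is in Appendix A.5. Part (i) is the standard slow rotation (cf. Golowich et al., 2020).

Part (ii) uses $J$ copies of rock–paper–scissors, with stakes that double from each copy to the next. The policy starts away from equilibrium in the copy with the lowest stakes, where self-play corrects it slowly. Successive opponents then push this deviation into copies with higher stakes. Each opponent beats the current policy, so the distance to equilibrium keeps shrinking. However, a doubling of the stakes costs only an $O(\kappa^{-1/2})$ fraction of that distance.

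Let $\gamma^*(c,\eta)$ be the supremum of the $\beta$ for which $K^\beta\,\mathrm{Expl}(x_K)$ is bounded uniformly over $K$, games, starts, and pool sequences. Theorems 5.2 and 5.3 immediately give the following.

**Corollary 5.4** (Order of the worst-case exponent). *Under either rule,*
$$\frac1{1+\sqrt{1+4c\eta}}\;\le\;\gamma^*(c,\eta)\;\le\;\min\Big\{\frac12,\frac{20}{\sqrt{c\eta}}\Big\}.$$
*In particular, $\gamma^*=\Theta\big((1+c\eta)^{-1/2}\big)$, and $\gamma^*\to\frac12$ as $c\eta\to0$.*

### 5.3 The Optimal Rate for a Fixed Pool

The exponent $1/4$ in (1) comes from bounding the pool weight by the square root of $\|g_k\|$. Testing (P) against the pool's own mixture gives a linear bound.

**Lemma 5.5** (Pool weight is linear in policy movement). *Every exact step satisfies $t_k\alpha_k\le\sqrt2\,\kappa\|g_k\|$.*

**Theorem 5.6** (Fixed pools). *Suppose all steps are exact and steps $K-n+1,\dots,K$ use the same pool, where $2\le n\le K$. Then*
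$$\mathrm{Expl}(x_K)\le\frac{(c+2)\,\eta}{\sqrt n}\quad\text{under Rule A},\qquad\mathrm{Expl}(x_K)\le\frac{(23c+6)\,\eta}{\sqrt n}\quad\text{under Rule B}.$$

The proofs are in Appendix A.6. By Theorem 5.3(i), the exponent $1/2$ is optimal. Hence the loss of exponent in Corollary 5.4 is caused by changes to the pool.

### 5.4 Versions with Errors

**Theorem 5.7** (Persistent errors). *If $\varepsilon_k\le\varepsilon$ for all $k$, where $0<\varepsilon\le1$, then for every $K\ge1$,*
$$\mathrm{Expl}(x_K)\le A\Big(K^{-\gamma}+\sqrt{\tfrac3{2-4\gamma}}\;\varepsilon^\gamma\Big)+\frac{\eta\varepsilon}2 .$$

The proof is in Appendix A.4. Small errors keep all late iterates nearly unexploitable, even when the errors are not summable.

## 6 Conclusion

The latest policy of CoDA-R has a game-independent polynomial rate for every sequence of pools. The worst-case exponent has order $(1+c\eta)^{-1/2}$, and it is exactly $1/2$ once the pool is fixed.

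We have not found the exact exponent for changing pools: the two sides of Corollary 5.4 differ by a factor of at most $41$. The lower bound removes opponents, so pools that only grow may admit a better rate. Like the original theory, our results concern Euclidean proximal steps in normal-form games, and they do not bound the errors of a PPO implementation.

## A Proofs

### A.1 Lemma 3.1: One-Step Inequalities

Let $b_k=x_k^\top Sv_k=\sum_{i\le N}w_{k,i}\,x_k^\top Sy_i$, and let $\hat\ell$ be the loss vector used to compute $w_k$. The projection inequality with test point $\mathbf e$ gives
$$\alpha_k^2\le c\,\langle\hat\ell,w_k-\mathbf e\rangle\le c\,(b_k+a_ke_k).\tag{6}$$
The relaxed form of (P) reads $b_k\le\eta\langle g_k,x_k-z\rangle+z^\top Sv_k+\delta_k$. Combining the two proves (a).

For (b), take $z=x^*$. Then $z^\top Sv_k\le0$ and
$$2\langle g_k,x_k-x^*\rangle=\|x_{k-1}-x^*\|^2-\|x_k-x^*\|^2-\|g_k\|^2.$$

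For (c), take $z$ with $x_k^\top Sz=\mathrm{Expl}(x_k)$. Then $z^\top Sv_k\le-\lambda_k\mathrm{Expl}(x_k)+a_k/2$. Apply (a), using $B_k\ge0$ and $\|x_k-z\|\le\sqrt2$. ∎

### A.2 Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** By (3) and the initial values, $D_{k+1}=U_{k+1}W_k$. This gives the first identity in (4). The second follows from
$$\frac1{W_{k-1}}-\frac1{W_k}=\frac{U_k-U_{k+1}-\kappa'}{D_k}=\frac{t_k(t_k+2\theta)}{D_k}.$$
Since $t_K\le2$, we have $U_K\le2u+(u+1)^2+u^2-u\le6u^2$.

Put $\sigma=2\gamma=1/u$ and $\beta=u^2+\kappa=u(2u-1)\ge1$. Then $\kappa'=(1-\sigma)\beta$ and $D_K=\beta+1$. The inequality $(t_k+\theta)^2\ge u^2+2u(t_k-1)$ and (2) give
$$U_k\ge\beta\,(K-k+1).$$
Also $D_k=D_{k+1}(1+\kappa'/U_{k+1})$. Hence, for $1\le n\le K$,
$$W_{K-n}=\frac{D_{K-n+1}}{U_{K-n+1}}\le\frac{\beta+1}{\beta n}\prod_{j=1}^{n-1}\Big(1+\frac{1-\sigma}j\Big)=\frac{\beta+1}\beta\prod_{j=2}^n\Big(1-\frac\sigma j\Big)\le2\Big(\frac2{n+1}\Big)^\sigma.$$
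The last step uses $\sum_{j=2}^n1/j\ge\ln\frac{n+1}2$. Since $2^\sigma\le2$ and $W_K=1$, the bound on $W_k$ follows. ∎

**Proof of Lemma 4.2.** Equation (5) expresses $z_k$ as a convex combination of $v_k/t_k\in X$ and the neighbors of $z_k$, with positive weight on $v_k/t_k$. The corresponding map $X^K\to X^K$ is a contraction in the norm $\max_k\|z_k\|$, so it has a fixed point.

Multiply (5) on the left by $z_k^\top S$:
$$0=W_k\,z_k^\top Sv_k+C_k\,z_k^\top Sz_{k-1}+C_{k+1}\,z_k^\top Sz_{k+1}.$$
On summing over $k$, the neighbor terms cancel in pairs by skew-symmetry. What remains is $\sum_kW_kz_k^\top Sv_k=-C_1z_1^\top Sx^*\le0$. ∎

### A.3 Theorem 5.1: Spending of the Last Step

The proof uses only Lemma 3.1(a), the bounds (2), and $v_k\in t_kX$. It therefore also applies to any block of consecutive steps.

We may assume that all $t_k>0$. If $t_k=0$, replace $(t_k,v_k)=(0,0)$ by $(\tau,\tau x_k)$ with $0<\tau\le1$. This preserves (2), and Lemma 3.1(a) holds with $\varepsilon_k+\tau/\eta$. Then let $\tau\to0$ in the conclusion. All sums below run over $1\le k\le K$.

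**Summing the steps.** Apply Lemma 3.1(a) at $z_k$ with weight $W_k$. By Lemma 4.2,
$$\sum W_kB_k\le2\sum W_k\langle g_k,x_k-z_k\rangle+\sum W_k\varepsilon_k.\tag{7}$$

**Eliminating the test points.** For a sequence of vectors $f_1,\dots,f_K$, set $f_0=0$ and
$$(Lf)_k=(t_kW_k+C_k+C_{k+1})f_k-C_kf_{k-1}-C_{k+1}f_{k+1}.$$
The matrix $L$ is symmetric and strictly diagonally dominant, hence invertible. With $\tilde x_k=x_k-x^*$ and $\tilde z_k=z_k-x^*$, equation (5) becomes $(L\tilde z)_k=W_k(t_k\tilde x_k+p_k)$.

Let $\xi$ solve $(L\xi)_k=W_kg_k$, with $\xi_0=0$. Define
$$h_k=g_k-t_k\xi_k,\qquad F_k=C_k(\xi_{k-1}-\xi_k),\qquad F_{K+1}=0.$$
The equation for $\xi$ says exactly that
$$W_kh_k=F_{k+1}-F_k.\tag{8}$$
Symmetry of $L$ gives $\sum W_k\langle g_k,\tilde z_k\rangle=\sum W_k\langle\xi_k,t_k\tilde x_k+p_k\rangle$. Using (8) and summing by parts,
$$\begin{aligned}\sum W_k\langle g_k,x_k-z_k\rangle&=\sum\langle F_{k+1}-F_k,\tilde x_k\rangle-\sum W_k\langle\xi_k,p_k\rangle\\&=\sum\langle F_k,g_k\rangle-\langle F_1,\tilde x_0\rangle-\sum W_k\langle\xi_k,p_k\rangle.\end{aligned}\tag{9}$$

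**Three identities.** First, (8) gives
$$2\langle F_k,h_k\rangle=\frac{\|F_{k+1}\|^2-\|F_k\|^2}{W_k}-W_k\|h_k\|^2.$$
Summing and using (4),
$$2\sum\langle F_k,h_k\rangle=\sum\frac{t_k+2\theta}{C_k}\|F_k\|^2-\frac{\|F_1\|^2}{W_0}-\sum W_k\|h_k\|^2.\tag{10}$$
Second, $t_kC_k=D_k$ gives
$$2t_k\langle F_k,\xi_k\rangle=D_k\big(\|\xi_{k-1}\|^2-\|\xi_k\|^2-\|\xi_{k-1}-\xi_k\|^2\big).$$
Summing and using (4) and $D_{K+1}=2u$,
$$2\sum t_k\langle F_k,\xi_k\rangle=-\kappa'\sum W_k\|\xi_k\|^2-2u\|\xi_K\|^2-\sum\frac{t_k}{C_k}\|F_k\|^2.\tag{11}$$
Third, summation by parts and (8) give
$$\sum\frac{\|F_k\|^2}{C_k}=\sum\langle F_k,\xi_{k-1}-\xi_k\rangle=\sum W_k\langle h_k,\xi_k\rangle.\tag{12}$$
Add (10) and (11), substitute (12), and recall that $\kappa'=\kappa+\theta^2$:
$$2\sum\langle F_k,g_k\rangle=-\sum W_k\big(\|h_k-\theta\xi_k\|^2+\kappa\|\xi_k\|^2\big)-2u\|\xi_K\|^2-\frac{\|F_1\|^2}{W_0}.\tag{13}$$

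**Completing the squares.** Insert (9) and (13) into (7). We have
$$-2\langle F_1,\tilde x_0\rangle-\|F_1\|^2/W_0\le W_0\|\tilde x_0\|^2,$$
and (2) gives $\langle\xi_k,p_k\rangle\ge-\sqrt{\kappa B_k}\,\|\xi_k\|$. Therefore
$$\sum W_k\Big[\|g_k-(t_k+\theta)\xi_k\|^2+\big(\sqrt{B_k}-\sqrt\kappa\,\|\xi_k\|\big)^2\Big]+2u\|\xi_K\|^2\le E,\tag{14}$$
where $E=W_0\|\tilde x_0\|^2+\sum W_k\varepsilon_k$.

**Reading off the last step.** In $\mathbb R^{M+1}$, let
$$Y=\big(g_K,\sqrt{B_K}\big),\qquad Z=\big((t_K+\theta)\xi_K,\ \sqrt\kappa\,\|\xi_K\|\big).$$
Then $\|Y\|^2=s_K$ and $\|Z\|^2=(U_K-2u)\|\xi_K\|^2$. Keeping only the term $k=K$ of the sum in (14) gives $\|Y-Z\|^2+2u\|\xi_K\|^2\le E$. By the triangle and Cauchy–Schwarz inequalities,
$$s_K\le\big(\|Y-Z\|+\|Z\|\big)^2\le\Big(1+\frac{U_K-2u}{2u}\Big)E\le3uE.$$
Finally, bound the weights in $E$ by Lemma 4.1 and use $12u=6/\gamma$. ∎

### A.4 Theorems 5.2 and 5.7

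Set $s_0=0$. Under both rules, $(1-\lambda_K)\mathrm{Expl}(x_K)\le a_{K-1}/2$. Add this to Lemma 3.1(c) and use $a_k\le\sqrt{\kappa s_k/2}$:
$$\mathrm{Expl}(x_K)\le\frac{2\eta+\sqrt\kappa}{\sqrt2}\sqrt{\max\{s_{K-1},s_K\}}+\frac{\eta\varepsilon_K}2.\tag{15}$$
For exact steps, Theorem 5.1 bounds the maximum by $(12/\gamma)K^{-2\gamma}$. This proves Theorem 5.2.

For Theorem 5.7, fix $k\ge1$ and apply Theorem 5.1 to the $n=\min\{k,\lfloor1/\varepsilon\rfloor\}$ steps ending at $k$. We have
$$(n+1)^{-2\gamma}\le(k+1)^{-2\gamma}+\varepsilon^{2\gamma},\qquad\varepsilon\sum_{j=1}^nj^{-2\gamma}\le\frac{\varepsilon\,n^{1-2\gamma}}{1-2\gamma}\le\frac{\varepsilon^{2\gamma}}{1-2\gamma}.$$
Hence
$$s_k\le\frac{12}\gamma\Big[(k+1)^{-2\gamma}+\frac{3\,\varepsilon^{2\gamma}}{2-4\gamma}\Big].$$
Substitute this into (15) and use subadditivity of the square root. ∎

### A.5 Theorem 5.3: Lower Bounds

**The games.** Let
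$$\Omega=\frac1{\sqrt3}\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad S=\mathrm{diag}(\eta f_1\Omega,\dots,\eta f_J\Omega),\qquad0<f_j\le\frac1{2\eta}.$$
The entries of $S$ lie in $[-\frac12,\frac12]$. The matrix $\Omega$ annihilates $\mathbf 1$ and rotates the plane $\mathbf 1^\perp$ by a right angle. Identify this plane isometrically with $\mathbb C$, so that $\Omega$ is multiplication by $\mathrm i$.

Each block of a strategy is determined by its total mass and its planar component $\zeta_j\in\mathbb C$. The coordinates of a planar vector $\zeta$ have absolute value at most $\sqrt{2/3}\,|\zeta|$, and the largest coordinate is at least $|\zeta|/\sqrt6$. So a block is nonnegative whenever its mass is at least $\sqrt6\,|\zeta_j|$, and
$$\mathrm{Expl}(x)\ge\eta f_j|\zeta_j|/\sqrt6\qquad\text{for every }j.\tag{16}$$

Our iterates have mass $1/J$ in each block and satisfy $|\zeta_j|\le1/(\sqrt6J)$. Initially $\zeta_1=1/(\sqrt6J)$ and the other components vanish. Let $\zeta_j^-$ and $\zeta_j$ be the components before and after a step with share $\lambda\in[0,1]$. Let $q_j$ be the planar components of $\sum_{i\le N}w_iy_i$. If
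$$\zeta_j^-=(1+\mathrm i\lambda f_j)\,\zeta_j+\mathrm if_jq_j\qquad\text{for all }j,\tag{17}$$
then $\eta g=Sv$ and (P) holds. By uniqueness, this is the algorithm's step. In particular, an empty pool multiplies $|\zeta_j|$ by $(1+\lambda^2f_j^2)^{-1/2}\ge\exp(-f_j^2/2)$.

**Proof of (i).** Take $J=1$ and $f_1=K^{-1/2}$. By (16),
$$\mathrm{Expl}(x_K)\ge\frac{\eta\exp(-1/2)}{6\sqrt K}\ge\frac\eta{10\sqrt K}.$$

**One transfer step.** For (ii), put $\Phi=\sqrt\kappa/4\ge10$ and $f_j=2^{j-J}f_*$. Then $f_j\le1/(10\Phi)\le1/100$.

Fix $j<J$ and write $f=f_j$. Suppose that all planar components outside blocks $j$ and $j+1$ vanish, and that these two have moduli
$$\rho^-=R\,(\cos\varphi,\sin\varphi),\qquad0<R\le1/(\sqrt6J).$$
Let $0\le\psi\le\Phi f^2$, with $0\le\varphi\le\varphi+\psi\le\pi/2$. We claim that, for any $\lambda\in[0,1]$, some one-member pool changes the moduli to
$$\rho=(1-4f^2)\,R\,\big(\cos(\varphi+\psi),\sin(\varphi+\psi)\big)$$
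and leaves the other components zero.

For $l\in\{j,j+1\}$, write $\zeta_l^-/(1+\mathrm i\lambda f_l)=\hat\rho_l\,\omega_l$ with $\hat\rho_l\ge0$ and $|\omega_l|=1$. Define
$$\zeta_l=\rho_l\,\omega_l,\qquad q_l=\frac{(1+\mathrm i\lambda f_l)(\hat\rho_l-\rho_l)\,\omega_l}{\mathrm if_l},$$
and set $\zeta_l=q_l=0$ in the other blocks. Then (17) holds. It remains to realize $q$ by a valid opponent with the weight that the dual rule assigns to it.

Put
$$H=\sum_l\mathrm{Re}\big(\overline{\zeta_l}\;\mathrm if_lq_l\big)=\langle\rho,\hat\rho-\rho\rangle.$$
We have $(1-2f^2)\rho_l^-\le\hat\rho_l\le\rho_l^-$ and $\psi\le f/10$. Thus $H\le\|\rho\|(R-\|\rho\|)\le4f^2R^2$, and
$$H\ge(1-4f^2)R^2\big[(1-2f^2)\cos\psi-1+4f^2\big]\ge(1-4f^2)R^2\big(2f^2-\tfrac12\psi^2\big)\ge1.99f^2R^2.$$
Comparing both $\hat\rho$ and $\rho$ with $(1-4f^2)\rho^-$ gives
$$\|\hat\rho-\rho\|\le(4f^2+\psi)R\le1.4\,\Phi f^2R.$$
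By Cauchy–Schwarz and $16\Phi^2=\kappa$,
$$12\big(|q_j|+|q_{j+1}|\big)^2\le12\,(1+4f^2)\,\frac5{4f^2}\,\|\hat\rho-\rho\|^2\le1.96\,\kappa f^2R^2\le\kappa H.\tag{18}$$

Let $a=\sqrt{\kappa H/2}$. Then $0<a^2\le32\Phi^2f^2R^2<1$. By (18), $\sqrt6\sum_l|q_l|/a\le1$, so there is a strategy $y\in X$ with planar components $q_l/a$. Its lead over the new policy $x$ is $\mu=x^\top Sy=\eta H/a$.

Projection onto the two-point simplex gives a sole pool member the weight $c\mu/2$, clipped to $[0,1]$. Here $c\mu/2=\kappa H/(2a)=a$. So the pool $\{y\}$ contributes exactly $q$, which proves the claim.

**One stage.** Apply the claim $n_j=\lceil\pi/(2\Phi f_j^2)\rceil$ times with $\psi=\pi/(2n_j)$. This moves the whole deviation from block $j$ to block $j+1$. Under either rule the share is determined before each step, so the claim applies.

Since $1/(\Phi f_j^2)\ge1000$, we have $n_j\le1.6/(\Phi f_j^2)$. The stage multiplies the modulus by
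$$(1-4f_j^2)^{n_j}\ge\exp\Big(-\frac{4f_j^2n_j}{1-4f_j^2}\Big)\ge\exp(-6.5/\Phi)=\exp(-26/\sqrt\kappa).$$

**Proof of (ii).** The choice of $J$ gives $1\le Kf_1^2<4$. Hence
$$\sum_{j<J}n_j\le\frac{1.6}\Phi\cdot\frac43\,f_1^{-2}<K.$$
Use an empty pool for the first $K-\sum_{j<J}n_j$ steps, which multiplies $|\zeta_1|$ by at least $\exp(-2)$. Then run stages $1,\dots,J-1$. At step $K$,
$$|\zeta_J|\ge\frac{\exp\big(-2-26(J-1)/\sqrt\kappa\big)}{\sqrt6\,J}.$$
Apply (16), using $J-1\le\log_4K$, $26/\ln4<19$, and $6\exp(2)<45$. ∎

### A.6 Lemma 5.5 and Theorem 5.6

**Proof of Lemma 5.5.** If $a_k=0$, then $\alpha_k=0$. Otherwise let $\bar y=\sum_{i\le N}w_{k,i}y_i/a_k\in X$, so that $v_k=\lambda_kx_k+a_k\bar y$. Skew-symmetry gives $\bar y^\top Sv_k=-\lambda_kb_k/a_k$. Taking $z=\bar y$ in (P) yields
$$t_kb_k/a_k\le\sqrt2\,\eta\|g_k\|.$$
By (6), $b_k\ge\alpha_k^2/c\ge\alpha_ka_k/c$, and the lemma follows. ∎

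**Comparing consecutive steps.** Suppose steps $k$ and $k+1$ use the same pool and have positive shares. Put $r_k=g_k/\lambda_k$ and
$$\chi=c\,\big(\tilde\ell(x_{k+1})-\tilde\ell(x_k)\big),\qquad Q=\langle w_{k+1}-w_k,\chi\rangle,\qquad T=\langle w_k-\mathbf e,\chi\rangle.$$
The mirror coordinate of $\chi$ is zero. Test (P) at step $k$ with $x_{k+1}$, and at step $k+1$ with $x_k$. Divide by $\eta\lambda_k$ and $\eta\lambda_{k+1}$ respectively, and add. The self-play terms cancel by skew-symmetry, leaving
$$\lambda_{k+1}\langle r_k-r_{k+1},r_{k+1}\rangle\ge\frac1\kappa\Big(\frac{Q+T}{\lambda_{k+1}}-\frac T{\lambda_k}\Big).$$
Consequently,
$$\kappa\big(\|r_k\|^2-\|r_{k+1}\|^2\big)\ge\frac2{\lambda_{k+1}^2}\Big[Q+\Big(1-\frac{\lambda_{k+1}}{\lambda_k}\Big)T\Big].\tag{19}$$

Let $\nu_k=\mathbf e+c\tilde\ell(x_k)-w_k$, so that $\chi=(w_{k+1}-w_k)+(\nu_{k+1}-\nu_k)$. Then
$$Q=\|w_{k+1}-w_k\|^2+\langle\nu_{k+1},w_{k+1}-w_k\rangle+\langle\nu_k,w_k-w_{k+1}\rangle.$$
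All three terms are nonnegative, the last two by the projection inequality. In particular, $Q\ge(a_{k+1}-a_k)^2$.

If $a_k\le\frac12$, both points $w_k\pm(w_k-\mathbf e)$ lie in the simplex. Testing the two projections at these points gives
$$\langle\nu_k,w_k-\mathbf e\rangle=0,\qquad|\langle\nu_{k+1},w_k-\mathbf e\rangle|\le\langle\nu_{k+1},w_{k+1}-w_k\rangle\le Q.$$
In that case,
$$|T|\le\alpha_k\sqrt Q+Q.\tag{20}$$

**Rule A.** By (19), $\|g_k\|$ is nonincreasing over the last $n$ steps. The budget $\sum_ks_k\le2$ gives $\|g_K\|\le\sqrt{2/n}$. Lemmas 3.1(c) and 5.5 then give $\mathrm{Expl}(x_K)\le(\kappa+2\eta)/\sqrt n$.

**Rule B: a decreasing potential.** Define
$$V_k=\|r_k\|^2+\frac{(a_k-a_{k-1})^2}\kappa.$$
Suppose that steps $k$ and $k+1$ use the same pool and that $\alpha_{k-1},\alpha_k\le\frac14$. Let $d=|a_k-a_{k-1}|\le\frac14$. Both shares are at least $\frac34$, and $|1-\lambda_{k+1}/\lambda_k|=d/\lambda_k$. By (20), the bracket in (19) is at least
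$$\tfrac23Q-\tfrac13d\sqrt Q\ge\tfrac12Q-\tfrac16d^2.$$
Since $2\le2/\lambda_{k+1}^2\le32/9$, the right-hand side of (19) is at least $Q-d^2\ge(a_{k+1}-a_k)^2-d^2$. Thus $V_{k+1}\le V_k$.

**Rule B: conclusion.** If $n<2048\kappa^2$, then $\mathrm{Expl}(x_K)\le\frac12\le23\kappa/\sqrt n$. So assume $n\ge2048\kappa^2$. Together with $n\ge2$, this implies $n\ge64\kappa$.

By the budget, some $k\in\{K-n+2,\dots,K\}$ has $s_{k-1}+s_k\le4/(n-1)\le8/n$. At this index,
$$\alpha_{k-1}^2+\alpha_k^2\le\frac{4\kappa}n\le\frac1{16},\qquad V_k\le2(s_{k-1}+s_k)\le\frac{16}n.$$
If $k<K$, the previous paragraph gives $V_{k+1}\le16/n$. Lemma 5.5 and $t_{k+1}\ge\lambda_{k+1}$ then give
$$\alpha_{k+1}\le\sqrt2\,\kappa\|r_{k+1}\|\le4\sqrt2\,\kappa/\sqrt n\le\tfrac14.$$
The argument therefore repeats up to step $K$. We obtain $\lambda_K\ge\frac34$ and $\|r_K\|\le4/\sqrt n$. By Lemmas 3.1(c) and 5.5,
$$\mathrm{Expl}(x_K)\le\Big(\frac{2\sqrt2}3\kappa+\sqrt2\,\eta\Big)\|r_K\|\le\frac{4\kappa+6\eta}{\sqrt n}.$$
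In both cases the stated bound holds. ∎

## B Comparison with the Earlier Guarantees

Table 1: Last-iterate exploitability of CoDA-R. All constants depend only on $c$ and $\eta$.

| Setting | Anonymous (2027) | This paper |
|---|---|---|
| Arbitrary pools, either rule | Convergence, no rate | $O(K^{-\gamma})$ |
| Lower bound, $c\eta\ge1600$ | None | $\Omega\big(K^{-19/\sqrt{c\eta}}/\log K\big)$ |
| Pool fixed for $n$ steps, Rule A | $O(n^{-1/4})$ | $O(n^{-1/2})$, tight |
| Pool fixed for $n$ steps, Rule B | Convergence, no rate | $O(n^{-1/2})$, tight |
| Arbitrary pools, errors at most $\varepsilon$ | Best step only | $O(K^{-\gamma}+\varepsilon^\gamma)$ |
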